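# Echoes in the Mean Field: Future-Token Leakage in Equilibrium Routing for Mixture of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much a language model can learn about its own future tokens from the mean field of an equilibrium Mixture-of-Experts (MoE) router. Consider $L$ layers, $B$ independent sequences of length $S$, and congestion strength $\kappa=\beta\lambda$. With dense routing and exact arithmetic, the mean field can reveal almost the whole text. When each token samples its expert, we find three regimes. For $B\le\kappa\sqrt S$, the worst-case leakage is $\Theta(L(\kappa^2BS)^{1/3})$ nats per batch. Larger batches dilute the leakage of one layer to $\Theta(\kappa^2S/B)$, but logarithmic depth undoes this dilution, because the other sequences can amplify a signal and echo it back. Dilution returns only at batch sizes exponential in $L$, and we determine the base up to a constant factor. Adding one shared noise vector to the congestion prices removes the echo. It also attains, over an explicit range, the optimal order of leakage among all routers of the same accuracy.

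## 1. Introduction

Perplexity measures language modeling only if each prediction is made without access to later tokens. Routers that balance load within a batch can violate this requirement, as is known for Expert Choice [13, 14, 16]. Sen [11] recently proposed routing by the equilibrium of a Mean Field Game (MFG), with the load averaged over every token of the batch [11, Appendix B.7]. Each routing decision therefore depends on future tokens. The mean field premise suggests that this is harmless, since one sequence controls only a $1/B$ share of the load. We ask whether small individual influence really implies small leakage.

We obtain three sets of results: **(1)** the order of the worst-case leakage of sampled equilibrium routing, for one layer at every batch size and for every depth at small batch sizes; **(2)** upper and lower bounds showing that the batch size needed to suppress leakage is exponential in depth, with base of order $S\min\{\kappa,\kappa^2\}$ once this quantity exceeds a constant; and **(3)** a repair by common noise, with a matching lower bound for arbitrary routers.

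## 2. Equilibrium Routing as an Information Channel

A batch consists of sequences $X_b=(X_{b,1},\dots,X_{b,S})$, $b=1,\dots,B$, over a finite vocabulary $\mathcal V$. Write $T=BS$. In each layer, token $(b,t)$ has scores $q_{b,t}$ for the $N$ experts. As in [11], the congestion cost is $C(\rho)_i=\lambda\max(0,\rho_i-\pi_{\lim})$ with $\pi_{\lim}=C_{\text{factor}}/N$. We fix $C_{\text{factor}}\ge0$; the value $0$ gives the linear cost. At inverse temperature $\beta$, the equilibrium **price** $\theta$ is the unique solution of

$$
p_{b,t}(\theta)=\operatorname{softmax}(\beta q_{b,t}-\theta),\qquad \rho=\frac1T\sum_{b,t}p_{b,t}(\theta),\qquad \theta=\beta C(\rho).
$$

With $\kappa=\beta\lambda$, we have $\theta\ge0$ and $\|\theta\|_1\le\kappa$.

Under **dense routing**, the main variant in [11], the router outputs the vector $p_{b,t}(\theta)$. Under **sampled routing**, the tokens play their mixed strategies: the output is only an expert index, drawn independently from $p_{b,t}(\theta)$. Let $A^\ell_{b,t}$ be the output in layer $\ell$, and let $A_{b,t}$ collect all $L$ layers.

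**Definition 1 (Leakage)** *The leakage of the batch, in nats, is*

$$
\mathcal I=\sum_{b=1}^B\mathcal I_b,\qquad \mathcal I_b=\sum_{t=1}^S I(X_{b,t};A_{b,<t}\mid X_{b,<t}).
$$

The best predictor of $X_{b,t}$ from $(X_{b,<t},A_{b,<t})$ has total expected loss $\sum_bH(X_b)-\mathcal I$. Leakage also limits what any other predictor can gain. Alternating its predictions with draws from the true law of $A_{b,t}$ given $(X_{b,\le t},A_{b,<t})$ defines a causal generative model. By the chain rule and data processing, the cross-entropy of this model exceeds the predictor's loss by at most $\mathcal I$.

**Proposition 2 (Dense Routing)** *Let the tokens be independent and uniform, so that their true perplexity is $|\mathcal V|$. For all $\kappa>0$, $B\ge1$ and $S\ge2$, one dense layer with two active experts and causal scores admits a predictor with perplexity at most $(B|\mathcal V|)^{1/S}$.*

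This construction uses unbounded numerical precision. The remaining results concern randomized routers, whose leakage is limited even in exact arithmetic.

## 3. Theoretical Analysis

All proofs are given in Appendix B.

**Definition 3 (Assumptions)** *(A1)* ***Independent sequences***: *$X_1,\dots,X_B$ are independent, with arbitrary laws. (A2)* ***Causal scores***: *$q^\ell_{b,t}$ is a function of $X_{b,\le t}$ and $A^{<\ell}_{b,\le t}$, and this function may depend on $(b,t,\ell)$. Some, but not all, experts may be masked by the score $-\infty$. (A3)* ***Parameter range***: *$S$ is even and $0<\kappa\le S$.*

These assumptions are in force throughout this section. Let $\Lambda_L(B)$ be the supremum of $\mathcal I$ under sampled routing, over all $N$, vocabularies, sequence laws and causal scores.

**Theorem 4 (Small Batches)** *For all $B$ and $L$,*

$$
10^{-4}L\min\Big\{(\kappa^2T)^{1/3},\frac{\kappa^2S}{B}\Big\}\le\Lambda_L(B)\le\frac32L(\kappa^2T)^{1/3}.
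$$

*In particular, $\Lambda_L(B)=\Theta(L(\kappa^2T)^{1/3})$ whenever $B\le\kappa\sqrt S$.*

In small batches, the contributions of the layers add. Our main result shows that in large batches they can multiply.

**Theorem 5 (Echo)** *Let $\Gamma=S\min\{\kappa,\kappa^2\}$. For all $B$ and $L$,*

$$
\Lambda_L(B)\le\frac{\kappa^2S}{B}\sum_{\ell=0}^{L-1}(1+\sqrt\Gamma)^{2\ell}.
$$

*If $\Gamma\ge1360$, then also*

$$
\Lambda_L(B)\ge\min\Big\{\frac{(\Gamma/340)^L}{8B},\frac1{448}\Big\}.
$$

*The lower bound uses two active experts, identically distributed sequences, and scores that do not depend on the index $b$.*

In the construction, the early tokens of each sequence measure the price through their sampled experts. The late tokens write the majority of these measurements into the load of the next layer. The measurement errors average out over the batch while the signal grows. Eventually the early tokens hear an amplified copy of their own future.

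**Theorem 6 (Plateau)** *For all $B$ and $L$, we have $\Lambda_L(B)\le4L^{3/2}\kappa\sqrt S$. If $S\ge1444$ and $\kappa\sqrt S\le B\le4^L$, then $\Lambda_L(B)\ge\lfloor\kappa\sqrt S/38\rfloor/448$.*

**Remark 7** *Theorems 4 and 5 give $\Lambda_1(B)=\Theta(\min\{(\kappa^2T)^{1/3},\kappa^2S/B\})$. This expression peaks at $B=\kappa\sqrt S$ and then decays. By Theorem 6, depth $\lceil\log_4B\rceil$ restores the order of the peak. Moreover, for $\Gamma\ge1360$, the largest batch size $B_L^*$ with $\Lambda_L(B_L^*)\ge1/448$ satisfies*

$$
\log B_L^*=L\log\Gamma+O\big(L+\log(1+\kappa)\big).
$$

*For long sequences, this exponential growth occurs inside the contractive regime $\beta\lambda<2$ of [11].*

The echo relies on the independence of the sampling errors. Algorithm 1 (Appendix A) instead perturbs the price once per layer, by Laplace noise of scale $s$ shared by all tokens. We measure its accuracy by **regret**: the excess entropy-regularized cost of a routing distribution $\tilde p$ against the exact equilibrium load. This equals $\beta^{-1}\mathrm{KL}(\tilde p\,\|\,p_{b,t}(\theta))$ [11, Eq. (22)].

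**Theorem 8 (Common Noise)** *(i) For $0<s\le1/4$, Algorithm 1 gives every token expected regret at most $5s^2/\beta$. With dense or sampled output, it satisfies*

$$
\mathcal I\le L\min\Big\{\frac\kappa s,\frac{\kappa^2}{s^2B}\Big\}.
$$

*(ii) Let $m_\varepsilon=\kappa/(64\sqrt{\beta\varepsilon})$, and suppose $\max\{B,\kappa\}\le m_\varepsilon\le T/2$. There is an instance on which every randomized router that outputs routing distributions, with expected regret at most $\varepsilon$ on average over tokens and layers, has $\mathcal I\ge Lm_\varepsilon/8$.*

Take $s=\sqrt{\beta\varepsilon/5}$. In the range of (ii), the least worst-case leakage of dense routing with regret $\varepsilon$ is then $\Theta(L\lambda\sqrt{\beta/\varepsilon})$.

## 4. Numerical Implications

**Setup.** We evaluate the bounds at the sizes used in [11]: $B=16$, $S=256$ and $L=6$. The reported margin of MFG routing over Dense Random is about $0.025$ nats per token, at both $\kappa=1$ and $\kappa=10$. We ran no training experiments.

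Table 1: Upper bounds on $\mathcal I/T$ in nats per token, rounded up.

| Router | $\kappa=1$ | $\kappa=10$ |
|---|---|---|
| Dense, exact arithmetic | no useful bound | no useful bound |
| Sampled | 0.036 | 0.164 |
| Dense, common noise with $s=1/4$ | **0.0015** | 0.059 |

**A Test of the Margin.** Our results do not show that the trained models of [11] exploit leakage, but they provide a test. If the $\kappa=1$ model keeps its margin when evaluated with Algorithm 1 at $s=1/4$ on independent sequences, then leakage accounts for at most about 6% of that margin.

## 5. Related Work

Wang et al. [14] quantify the leakage of Expert Choice by counting admissible assignments, and observe an abnormal loss drop for small routing pools. Sun et al. [13] separate finite-precision cutoffs, which can be communicated in few bits, from infinite-precision cutoffs. Proposition 2 is a mean field counterpart of the latter case. Our upper bounds need no restriction on precision or on the number of experts. Yao et al. [15] prove batch dilution against an outside observer of the total load. Their routing traces are conditionally independent, which excludes the feedback behind Theorem 5. We know of no earlier bounds on the interaction between depth and batch size in routing leakage.

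Several of our tools are established. Definition 1 is a directed information [9]. The upper bound in Theorem 4 is a Bayesian mixture argument in the style of [5], and the scale $T^{1/3}$ already appears in norm-constrained logistic regression [12]. Theorem 5 uses correlated sampling [6] and majority amplification, familiar from broadcasting on layered graphs [8]. Its $B^{-2}$ rate per sequence parallels sharp propagation of chaos [7]. Theorem 6 uses the change-of-measure step of the relative entropy method [4]. Algorithm 1 adapts the Laplace mechanism [2] and the publication of noisy prices or loads in private allocation and congestion games [3, 10].

## 6. Conclusion

Small individual influence does not make an equilibrium router causal. Under sampling it protects a single layer, but over several layers the population can return an agent's signal with exponential gain. Noise shared by the whole population prevents this amplification.

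**Limitations and Future Directions.** The lower bounds use designed sources and gates, and their constants are not optimized. Those in Theorems 4, 6 and 8 need a number of experts that grows with the bound. Theorem 6 leaves a factor $L^{3/2}$, and the precise order between $B=4^L$ and $B\approx\Gamma^L$ remains open. The upper bounds $\frac32L(\kappa^2T)^{1/3}$ and $L\kappa/s$ also hold for a truncated solver, while the others use the exact equilibrium. Deterministic Top-1 projection is not covered.

## Appendix A. Algorithm

**Algorithm 1: Equilibrium Router with Common Noise (one layer)**

Input: scores $\{q_{b,t}\}$ and noise scale $s$.

1. Compute the equilibrium price $\theta$.
2. Draw a fresh $\xi\in\mathbb R^N$ whose coordinates are independent with density $e^{-|x|}/2$.
3. Set $\tilde\theta=\theta+s\xi$, and do not re-solve the equilibrium.

Output: the distributions $p_{b,t}(\tilde\theta)$, or independent samples from them.

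## Appendix B. Proofs

### B.1. Preliminaries

We use the following standard inequalities [1].

- **Pinsker:** $\mathrm{KL}\ge2\,\mathrm{TV}^2$.
- **Change of measure:** $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$.
- **Bounded differences:** suppose changing one of $n$ independent arguments moves $f$ by at most $c$ in Euclidean norm. Then $\mathbb E\|f-\mathbb Ef\|_2^2\le nc^2/2$ (Efron–Stein). For scalar $f$, also $\log\mathbb Ee^{\tau(f-\mathbb Ef)}\le\tau^2nc^2/8$ (Hoeffding–McDiarmid).

Write $\mathsf J(p,p')=\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)$. For $p=p_{b,t}(\theta)$ and $p'=p_{b,t}(\theta+v)$, direct computation and Hoeffding's bound give

$$
\mathrm{KL}(p\|p')=\langle p,v\rangle+\log\langle p,e^{-v}\rangle\le\tfrac18\|v\|_1^2,\qquad \mathsf J(p,p')=\langle p-p',v\rangle. \tag{1}
$$

For the Laplace vector $\xi$, the divergence of the law of $v+s\xi$ from that of $s\xi$ is

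$$
\Phi(v)=\sum_i\big(|v_i|/s+e^{-|v_i|/s}-1\big)\le\min\Big\{\frac{\|v\|_1}s,\frac{\|v\|_2^2}{2s^2}\Big\}. \tag{2}
$$

The function $\Phi$ is $1/s$-Lipschitz in $\ell_1$.

For a uniform sign $Z$ and a bounded real variable $V$, Pinsker's inequality gives $2I(Z;V)\ge\mathbb E[\mathbb E[Z|V]^2]$. By Cauchy–Schwarz and the least-squares optimality of conditional expectation,

$$
2I(Z;V)\ge\max\Big\{\frac{(\mathbb EZV)^2}{\mathbb EV^2},\ 1-\mathbb E(Z-V)^2\Big\}. \tag{3}
$$

Below, $P$ denotes the true law of the system.

**Lemma 9 (Comparison)** *Let $Q$ be a law under which $X$ has its true distribution.*

*(i) If, under $Q$, sequence $b$ is routed with its causal scores at a sequence of prices independent of $X_b$, then $\mathcal I_b\le\mathrm{KL}(P\|Q)$.*

*(ii) If all sequences are routed at prices independent of $X$, then $\mathcal I\le\mathrm{KL}(P\|Q)$.*

*The divergence may be computed on any collection of variables containing $(X_b,A_b)$ in (i), or $(X,A)$ in (ii).*

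**Proof** Additional variables only increase the divergence. For (ii), order the positions $(b,t)$ lexicographically and reveal each token before its outputs. Under $Q$, earlier outputs are functions of earlier tokens and of randomness independent of $X$. Thus $X_{b,t}$ has conditional law $P(\cdot\mid X_{b,<t})$ given the past. Its term in the chain rule is

$$
H(X_{b,t}\mid X_{b,<t})-H(X_{b,t}\mid\text{all earlier tokens and outputs})\ge I(X_{b,t};A_{b,<t}\mid X_{b,<t}).
$$

The terms of the outputs are nonnegative. Part (i) is the same argument for one sequence. ■

**Lemma 10 (Stability)** *Suppose two score arrays differ in at most $D$ sequences and have equilibrium prices $\theta,\theta'$. With $p_{b,t}$ computed from the first array,*

$$
\|\theta-\theta'\|_1\le\frac{2\kappa D}B,\qquad\|\theta-\theta'\|_2^2\le\frac{2\kappa^2D^2}{B^2},\qquad\sum_{b,t}\mathsf J\big(p_{b,t}(\theta),p_{b,t}(\theta')\big)\le\frac{\Gamma D^2}B.
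$$

**Proof** Let $F,F'$ map a price to the average routing distribution of each array. Put $\rho=F(\theta)$, $\rho'=F'(\theta')$, $\Delta=\theta-\theta'$ and $u=F(\theta')-\rho'$. The vector $Tu$ is a sum of at most $DS$ differences of probability vectors. Hence the positive and negative parts of $u$ each have mass at most $D/B$.

Let $G=\{i:\Delta_i>0\}$. Passing from $\theta'$ to $\theta$ raises prices exactly on $G$, so $\sum_GF_i(\theta)\le\sum_GF_i(\theta')$. Each price is a nondecreasing $\kappa$-Lipschitz function of its load. Therefore

$$
\sum_G\Delta_i\le\kappa\sum_G(\rho_i-\rho_i')\le\kappa\sum_Gu_i\le\kappa D/B.
$$

Exchanging the arrays bounds the negative part of $\Delta$, which proves both norm estimates.

The same property of the prices gives $\langle\Delta,\rho-\rho'\rangle\ge\|\Delta\|_2^2/\kappa$. By (1), the average of $\mathsf J$ over the tokens is

$$
\langle\Delta,u-(\rho-\rho')\rangle\le\langle\Delta,u\rangle-\|\Delta\|_2^2/\kappa\le\kappa\|u\|_2^2/4\le\kappa D^2/B^2.
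$$

By (1) it is also at most $\|\Delta\|_1^2/4\le\kappa^2D^2/B^2$. Multiplying by $T$ proves the last estimate. ■

Equilibria exist by Brouwer's theorem, and the case $D=0$ shows uniqueness.

**Reduction to linear cost.** We give all constructions for the linear cost. In each one, a token uses either one expert or one of several disjoint pairs of experts. Every pair is used by a token with equal scores on it, so each of its experts has load at least $1/(T(1+e^\kappa))$. For $C_{\text{factor}}>0$, add experts that are masked for all tokens until $\pi_{\lim}$ falls below this value. Price differences within pairs are then unchanged, and so is the equilibrium routing.

### B.2. Proof of Proposition 2

Enumerate $\mathcal V^S$ by $j=1,2,\dots$. Give equal scores to the two experts at all positions $t<S$. If $X_b$ is the $j$-th string, set

$$
\beta q_{b,S}(1)-\beta q_{b,S}(2)=u_j:=-\kappa-j\log(2B+1).
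$$

Let $\sigma(z)=1/(1+e^{-z})$ and $\delta=\theta_1-\theta_2=\kappa(2\rho_1-1)$. The first output $A_{b,1}$ determines $\delta$. It therefore determines

$$
T\rho_1-(T-B)\sigma(-\delta)=\sum_jn_jw_j,
$$

where $w_j=\sigma(u_j-\delta)$ and $n_j$ counts the sequences equal to string $j$.

For $z\le0$ we have $e^z/2\le\sigma(z)\le e^z$, so $w_j>Bw_{j+1}$. Since $\sum_jn_j=B$, the displayed sum determines every $n_j$. Thus $H(X_b\mid A_{b,1})\le\log B$. The optimal loss per sequence is at most $\log|\mathcal V|$ for the first token and $\log B$ for all the others together. ■

### B.3. Proof of Theorem 4

**Upper bound.** Augment $P$ by $\tilde\theta^\ell=\theta^\ell+sE^\ell$, where $E^\ell$ has independent standard exponential coordinates. Routing under $P$ still uses $\theta^\ell$. Under $Q$, set $\tilde\theta^\ell=sE^\ell$ and route at $\tilde\theta^\ell$. Apply the chain rule in the order $X,\tilde\theta^1,A^1,\tilde\theta^2,A^2,\dots$.

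Since $\theta^\ell\ge0$, each price contributes $\mathbb E\|\theta^\ell\|_1/s\le\kappa/s$. By (1) and Jensen's inequality, each sampled output contributes at most $s-\log(1+s)\le s^2/2$. Lemma 9(ii) gives $\mathcal I\le L(\kappa/s+Ts^2/2)$. Choose $s=(\kappa/T)^{1/3}$.

**Pair construction.** Fix an integer $1\le k\le S/2$ such that $m=Bk\ge\kappa/2$. Give each sequence $k$ private pairs of experts, and let $w=\lfloor S/(2k)\rfloor\ge T/(4m)$.

The first $kw$ positions are *readers* and the next $kw$ are *writers*, with $w$ of each kind assigned to each pair. Any remaining positions use a spare expert. Token $X_{b,kw+1}$ consists of $kL$ independent uniform signs, one for each pair and layer. All other tokens are constant.

A reader has equal scores on its pair and masks all other experts. A writer is forced to the first expert of its pair if the corresponding sign $Z$ is $+1$, and to the second otherwise. With $x=\kappa w/T\le1$, the price difference $\delta$ of the pair solves

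$$
\delta=x\big(Z-\tanh(\delta/2)\big).
$$

Define the *spin* of a reader to be $+1$ on the second expert and $-1$ on the first. Its mean is $\tanh(\delta/2)=Zy$, where $2\operatorname{artanh}y=x(1-y)$. At $y=x/4$, the left side is at most $8x/15$ and the right side is at least $3x/4$. Hence

$$
y\ge x/4\ge\kappa/(16m). \tag{4}
$$

The signs are independent, so the term $t=kw+1$ in Definition 1 yields

$$
\mathcal I\ge\sum_b\ \sum_{Z\text{ in }X_{b,kw+1}}I(Z;A_{b,\le kw}). \tag{5}
$$

**Lower bound.** Apply (3) with $V$ the sum of the $w$ spins associated with $Z$. Each term of (5) is at least

$$
\frac{wy^2}{2(1+wy^2)}\ge\frac14\min\{1,wy^2\}.
$$

Put $m_*=(\kappa^2T)^{1/3}\in[\kappa,T]$ and $k=\lceil m_*/(2B)\rceil$. Then $k\le S/2$ and $m_*/2\le m\le\frac32\max\{m_*,B\}$. By (4), $wy^2\ge m_*^3/(1024m^3)$, and this last quantity is below $1$. Summing over the $Lm$ signs,

$$
\mathcal I\ge\frac{Lm_*^3}{4096m^2}\ge\frac L{9216}\min\Big\{m_*,\frac{\kappa^2S}B\Big\}.\qquad■
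$$

### B.4. Proof of Theorem 5

**Upper bound.** We first recall a coupling. Given independent standard exponentials $(E_a)$ indexed by a finite set, sample from a law $\mu$ by choosing $\arg\min_aE_a/\mu(a)$. For $a$ in both supports, the samples from $\mu$ and $\nu$ both equal $a$ with probability

$$
\Big(\sum_{a'}\max\Big\{\frac{\mu(a')}{\mu(a)},\frac{\nu(a')}{\nu(a)}\Big\}\Big)^{-1}\ge\frac{\min\{\mu(a),\nu(a)\}}{1+\mathrm{TV}(\mu,\nu)}.
$$

Summing over $a$ shows that they differ with probability at most $2\,\mathrm{TV}(\mu,\nu)$. By Pinsker's inequality, this is at most $\sqrt{\mathsf J(\mu,\nu)}$.

Fix $b$. Compare the true run with a second run in which all scores of sequence $b$ are zero. For each other sequence and each layer, couple the entire route vectors in $\{1,\dots,N\}^S$ as above, using fresh exponentials. Let $U$ consist of these exponentials and the tokens of the other sequences. The prices $\theta'^\ell$ of the second run are functions of $U$, which is independent of $X_b$.

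Let $D_\ell$ count sequence $b$ together with all other sequences whose routes differ in some layer before $\ell$. Then $D_1=1$, and every uncounted sequence has the same layer-$\ell$ scores in both runs. Given the tokens and the earlier layers, new disagreements are independent. Since $\mathsf J$ is additive over products, Cauchy–Schwarz and Lemma 10 bound their expected number by

$$
\sqrt{B\cdot\Gamma D_\ell^2/B}=rD_\ell,\qquad r=\sqrt\Gamma.
$$

Their variance has the same bound. Consequently,

$$
\mathbb E[D_{\ell+1}^2+D_{\ell+1}]\le(1+r)^2\,\mathbb ED_\ell^2+(1+2r)\,\mathbb ED_\ell\le(1+r)^2\,\mathbb E[D_\ell^2+D_\ell],
$$

so $\mathbb ED_\ell^2\le2(1+r)^{2(\ell-1)}$.

Let $Q$ keep the law of $(U,X_b)$ and route sequence $b$ at the prices $\theta'^\ell$. Under $P$, the price $\theta^\ell$ is a function of $(U,X_b,A_b^{<\ell})$, and $A_b^\ell$ is then sampled with fresh randomness. Lemma 9(i), the chain rule, (1) and Lemma 10 give

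$$
\mathcal I_b\le\sum_{\ell=1}^L\frac S8\,\mathbb E\|\theta^\ell-\theta'^\ell\|_1^2\le\frac{\kappa^2S}{B^2}\sum_{\ell=1}^L(1+r)^{2(\ell-1)}.
$$

Summing over $b$ proves the upper bound.

**Construction for the lower bound.** Let $n$ be the largest odd integer not exceeding $S/\max\{2,\kappa\}$, and put $a=n/S$. Then

$$
n\ge\frac{S}{3\max\{2,\kappa\}},\qquad a\le\frac12,\qquad\kappa a\le1.
$$

All sequences share one pair of experts. The first $n$ positions are readers and the rest are writers. Token $X_{b,n+1}$ is a uniform sign $Z_b$, and all other tokens are constant. In layer $\ell$, the writers of sequence $b$ write a sign $W_b^\ell$. We take $W_b^1=Z_b$, and let $W_b^{\ell+1}$ be the majority of the sequence's $n$ reader spins in layer $\ell$. These scores are causal.

Put $M_\ell=B^{-1}\sum_bW_b^\ell$. The mean spin in layer $\ell$ is $y(M_\ell)$, where the equilibrium equation reads

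$$
2\operatorname{artanh}y+\kappa ay=\kappa(1-a)M.
$$

Let $\psi(y)$ be the mean of the majority of $n$ independent spins of mean $y$. Given the past, the $W_b^{\ell+1}$ are independent with mean $h(M_\ell)$, where $h=\psi\circ y$ is odd and increasing.

**Gain of one layer.** Set $c=\kappa(1-a)/(2+\kappa a)\ge\kappa/6$. For $M\ge0$, the equilibrium equation gives $y\le cM\le\operatorname{artanh}y$. Hence

$$
cM-(cM)^3/3\le y\le cM.
$$

Differentiating the binomial tail gives

$$
\psi'(y)=\mu_n(1-y^2)^{(n-1)/2},\qquad\mu_n=\frac n{2^{n-1}}\binom{n-1}{(n-1)/2}\ge\sqrt{2n/\pi},
$$

where the last step is Wallis' inequality. Thus $\mu_n(y-\frac{n-1}6y^3)\le\psi(y)\le\mu_ny$ for $y\ge0$.

Let $g=\mu_nc$. The ratio $(n+1)/(6\mu_n^2)$ equals $1/3$ for $n=1$ and is at most $\pi/9$ for $n\ge3$. Combining the estimates,

$$
|h(M)|\le g|M|,\qquad|h(M)-gM|\le\tfrac12|gM|^3,\qquad g^2\ge\frac\Gamma{108\pi}\ge\frac\Gamma{340}\ge4. \tag{6}
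$$

**Growth of the correlation.** A centered average of $B$ independent, identically distributed signs has fourth moment at most $3/B^2$. Hence $\|M_1\|_4\le3^{1/4}B^{-1/2}$ and

$$
\|M_{\ell+1}\|_4\le g\|M_\ell\|_4+3^{1/4}B^{-1/2}.
$$

Since $g\ge2$, this gives $\|M_\ell\|_4\le2\cdot3^{1/4}g^{\ell-1}B^{-1/2}$. By Hölder's inequality,

$$
\mathbb E|M_1||M_\ell|^3\le24g^{3(\ell-1)}/B^2. \tag{7}
$$

Call a function *aligned* if it is odd and nonnegative on $[0,1]$. Given $M_\ell\ge0$, the variable $M_{\ell+1}$ is at least as likely to equal any $x>0$ as to equal $-x$. The transition operator of the chain $(M_\ell)$ therefore preserves aligned functions. It follows that $\mathbb E[M_1f(M_\ell)]\ge0$ for every aligned $f$.

Write $e_\ell=\mathbb E[M_1M_\ell]$, so that $e_1=1/B$. For $\eta\in(0,1]$, the function $h(x)-h(\eta x)$ is aligned. With (6) and (7), this gives

$$
e_{\ell+1}=\mathbb E[M_1h(M_\ell)]\ge\mathbb E[M_1h(\eta M_\ell)]\ge\eta ge_\ell-\frac{12(\eta g^\ell)^3}{B^2}. \tag{8}
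$$

Let $R=\min\{g^L,\sqrt{B/56}\}$, and let $j\in\{1,\dots,L\}$ be the first index with $g^j\ge R$. Using (8) with $\eta=1$ for $\ell<j$,

$$
e_j\ge\frac{g^{j-1}}B\Big(1-\frac{12}B\sum_{\ell=1}^{j-1}g^{2\ell}\Big)\ge\frac{g^{j-1}}B\Big(1-\frac{16R^2}B\Big).
$$

One more step, with $\eta=R/g^j$, gives $e_{j+1}\ge\frac RB(1-28R^2/B)\ge R/(2B)$.

By symmetry among the sequences, $\mathbb E[Z_bW_b^{j+1}]=\mathbb E[Z_bh(M_j)]=e_{j+1}$. The sign $W_b^{j+1}$ is a function of $A_{b,\le n}$, so (3) gives $\mathcal I_b\ge e_{j+1}^2/2$. Therefore $\mathcal I\ge R^2/(8B)$, and (6) completes the proof. ■

### B.5. Proof of Theorem 6

**Upper bound.** Let $0<s\le1/2$. Augment $P$ by $\tilde\theta^\ell=\theta^\ell+s\xi^\ell$ with fresh Laplace noise, while still routing at $\theta^\ell$. Under $Q$, route at $\tilde\theta^\ell=\bar\theta^\ell+s\xi^\ell$. Here $\bar\theta^\ell$ is the mean of the equilibrium price $\theta^\ell(X,A^{<\ell})$ when the earlier layers are routed at the fixed prices $\tilde\theta^{<\ell}$. Under $Q$, the prices $\tilde\theta^\ell$ are functions of the noise alone, so Lemma 9(ii) applies.

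Let $K_\ell$ be the divergence between the two laws of $(X,\tilde\theta^{\le\ell},A^{\le\ell})$, with $K_0=0$. By (1) and Jensen's inequality, each sampled output contributes at most $-\log(1-s^2)\le\frac43s^2$. Writing $\Phi_\ell=\Phi(\theta^\ell-\bar\theta^\ell)$ and $\gamma=\frac43Ts^2$, we obtain

$$
K_\ell\le K_{\ell-1}+\mathbb E_P\Phi_\ell+\gamma.
$$

Under $Q$ and given $\tilde\theta^{<\ell}$, the $B$ pairs $(X_b,A_b^{<\ell})$ are independent. Lemma 10 and Efron–Stein bound the conditional mean of $\|\theta^\ell-\bar\theta^\ell\|_2^2$ by $\kappa^2/B$. By (2), the conditional mean of $\Phi_\ell$ is then at most $\alpha=\kappa^2/(2s^2B)$.

Changing one pair changes $\Phi_\ell$ by at most $2\kappa/(sB)$. Hence $\log\mathbb E_Qe^{\tau\Phi_\ell}\le(\tau+\tau^2)\alpha$ for $\tau>0$. Changing measure and optimizing over $\tau$ gives $\mathbb E_P\Phi_\ell\le\alpha+2\sqrt{\alpha K_{\ell-1}}$. Thus

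$$
K_\ell\le\big(\sqrt{K_{\ell-1}}+\sqrt\alpha\big)^2+\gamma,
$$

and induction yields $\sqrt{K_\ell}\le\ell\sqrt\alpha+\sqrt{\ell\gamma}$.

Choose $s^4=3L\kappa^2/(8BT)$, so that $L\alpha=\gamma$. If $s\le1/2$, then

$$
\mathcal I\le K_L\le4L^{3/2}\sqrt{\alpha\gamma}\le4L^{3/2}\kappa\sqrt S.
$$

Otherwise $L\kappa^2>BT/6$, and $4L^{3/2}\kappa\sqrt S>4LT/\sqrt6>\frac32LT$. The claim then follows from Theorem 4, because $\kappa\le T$.

**Lower bound.** Put $B'=\lceil37B/(\kappa\sqrt S)\rceil\le38B/(\kappa\sqrt S)$. Form $\lfloor\kappa\sqrt S/38\rfloor$ disjoint groups of $B'$ sequences, each with its own pair of experts. Send the remaining sequences to a spare expert.

Each group is a separate system with congestion strength $\kappa'=\kappa B'/B\in[37/\sqrt S,38/\sqrt S]$. Since $\kappa'\le1$, its parameter is $\Gamma'=S\kappa'^2\ge1369$. Therefore $(\Gamma'/340)^L\ge4^L\ge B'$. Running the construction of Theorem 5 in every group gives at least $1/448$ nats per group. ■

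### B.6. Proof of Theorem 8

**Regret.** Fix a token, and put $p=p_{b,t}(\theta)$, $\tilde p=p_{b,t}(\theta+s\xi)$ and $K=\mathbb E_\xi\mathrm{KL}(\tilde p\|p)<\infty$. The identity for $\mathsf J$ in (1), with $\mathbb E\xi=0$, gives $K\le\mathbb E\langle\tilde p,-s\xi\rangle$. Change of measure and Jensen's inequality then give

$$
2K\le\mathbb E\langle\tilde p,-2s\xi\rangle\le K+\mathbb E\log\langle p,e^{-2s\xi}\rangle\le K-\log(1-4s^2).
$$

Hence $K\le-\log(1-4s^2)\le5s^2$ for $s\le1/4$.

**Leakage.** Now let $P$ be the law of Algorithm 1. In both comparisons below, $P$ and $Q$ generate the outputs from the noisy prices by the same rule. Only the prices therefore contribute to the chain rule.

First let $Q$ use the prices $s\xi^\ell$. Lemma 9(ii) and (2) give $\mathcal I\le\sum_\ell\mathbb E\Phi(\theta^\ell)\le L\kappa/s$.

Next fix $b$. Let $\theta'^\ell$ be the equilibrium price obtained from the current scores by setting those of sequence $b$ to zero, and let $Q$ use $\theta'^\ell+s\xi^\ell$. Under $Q$, the other sequences and all noisy prices evolve independently of $X_b$. On any common history, the score arrays defining $\theta^\ell$ and $\theta'^\ell$ differ in only one sequence. Lemma 9(i), Lemma 10 and (2) give

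$$
\mathcal I_b\le\sum_\ell\mathbb E\Phi(\theta^\ell-\theta'^\ell)\le\frac{L\kappa^2}{s^2B^2}.
$$

Summing over $b$ proves (i).

**Optimality.** Use the pair construction of Appendix B.3 with $k=\lfloor m_\varepsilon/B\rfloor$. It is admissible because $\kappa/2\le m_\varepsilon/2\le m\le m_\varepsilon\le T/2$. Its scores do not depend on earlier outputs, so its equilibria do not depend on the router. By (4), $y^2\ge16\beta\varepsilon$.

For a reader with output $\tilde p$, let $\tilde y$ be the mass of the second expert of its pair minus that of the first. Pinsker's inequality gives $(\tilde y-Zy)^2\le2\,\mathrm{KL}(\tilde p\|p)$. Readers make up at least a quarter of the tokens, so the average of $\mathbb E(\tilde y-Zy)^2$ over readers and layers is at most $8\beta\varepsilon$.

For each sign $Z$, let $V$ be the average of $\tilde y/y$ over its $w$ readers. By convexity, the average of $\mathbb E(Z-V)^2$ over the $Lm$ signs is at most $1/2$. Equations (3) and (5) now give $\mathcal I\ge Lm/4\ge Lm_\varepsilon/8$. ■
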